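# Gradient Based Diffusion Maps Learn the Reeb Graph: Limiting Operators and a Plateau in the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient based diffusion maps combine a spatial bandwidth $\sigma_1$ with a bandwidth $\sigma_2$ for differences in the response, which are computed from gradients by the trapezoid rule. We determine their limit when supervision dominates, $\sigma_2/\sigma_1\to0$. For a Morse regression function on a closed manifold, the limit is a diffusion on the Reeb graph, the space of connected components of level sets. Its conductivity is given explicitly in terms of the bandwidth, the non-gradient part of the estimation error, and the cubic error of the trapezoid rule. The last contribution is present even for exact gradients. For generic functions in dimension at least three we prove that the spectral gap then has order $\min\{\sigma_2+\sigma_1^3,\sigma_2^{1/3}\}$. The spectrum converges to that of the Reeb graph operator when $\sigma_2\gg\sigma_1^9$, whereas for $\sigma_2\ll\sigma_1^9$ the leading nontrivial eigenvectors concentrate at the local extrema. The results extend to random samples under an explicit condition on the sample size.

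**Keywords:** gradient diffusion maps, manifold learning, Reeb graph, spectral convergence, supervised dimension reduction

## 1. Introduction

A supervised embedding should retain the geometry along which the response varies and discard the rest. For data on a manifold, Wu, Guinney, Maggioni and Mukherjee (2010) pursued this aim with the gradient based diffusion map (GDM). It uses the eigenvectors of $L_n=I-D^{-1/2}WD^{-1/2}$, where $D_{ii}=\sum_jW_{ij}$,

$$W_{ij}=\exp\left(-\frac{|x_i-x_j|^2}{\sigma_1}-\frac{|\frac12(\hat V(x_i)+\hat V(x_j))\cdot(x_i-x_j)|^2}{\sigma_2}\right),\tag{1}$$

and $\hat V$ estimates the gradient of the regression function $f$. They left consistency open and remarked that a fixed ratio $\sigma_1/\sigma_2$ leads to a Laplacian on the graph of a multiple of $f$. That graph has the same dimension as the data. We ask what remains when $\sigma_2/\sigma_1\to0$, and whether decreasing $\sigma_2$ really stops the random walk from crossing level sets.

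Related work falls into three categories. (1) Limits of graph Laplacians with a fixed nondegenerate local geometry are well understood (Coifman and Lafon, 2006; Ting et al., 2010; Berry and Sauer, 2016; García Trillos et al., 2020). In particular, the pointwise theorem of Xu (2026) for symmetric divergences covers (1) for a fixed smooth field and a fixed ratio. (2) Berry and Harlim (2018) iterate diffusion maps to contract irrelevant variables, and identify the result when the manifold is a product. (3) For differential operators, fast motion along level sets leads to diffusions on Reeb graphs (Freidlin and Wentzell, 2012; Barret and von Renesse, 2014; Freidlin, 2022), or on the base of a fibre bundle (Lampart and Teufel, 2017).

The third category suggests the answer when $\sigma_2$ is only moderately small. However, passing first to a differential operator discards the trapezoid error, and this error eventually determines the spectrum.

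This paper contributes (1) the limiting operator for polynomial scalings with $\sigma_2/\sigma_1\to0$, including the effect of gradient error, (2) the order of the spectral gap, with transitions at $\sigma_2=\sigma_1^3$ and $\sigma_2=\sigma_1^9$, (3) convergence of eigenvectors before the second transition and localization after it, and (4) the corresponding statements for finite samples.

## 2. A Limit Theory for Gradient Based Diffusion Maps

Let $\mathcal M\subset\mathbb R^p$ be a smooth closed connected manifold of dimension $m\ge2$, with volume $dx$ and a smooth positive probability density $\rho$. Let $f$ be a smooth Morse function, meaning that its critical points are nondegenerate. Write $r_x$ for the distance from $x$ to the critical set and $\mathcal M^\circ=\{r_x>0\}$. For $x\in\mathcal M^\circ$, let $H_x=\ker df_x$ and let $P_x$ be the orthogonal projection onto $H_x$. A superscript $H$ denotes restriction or projection to $H$.

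Fix smooth fields $V_0,U:\mathcal M\to\mathbb R^p$ such that the tangential part of $V_0$ is $\nabla f$. We model the gradient estimate by $V=V_0+\delta U$ with $\delta\geq0$. Put $\sigma_1=2\varepsilon^2$, $\sigma_2=2\eta^2$ and

$$T(x,y)=\tfrac12(V(x)+V(y))\cdot(y-x),\qquad W(x,y)=\exp\left(-\frac{|x-y|^2}{2\varepsilon^2}-\frac{T(x,y)^2}{2\eta^2}\right).$$

All limits are taken along a sequence with

$$\varepsilon\to0,\qquad\delta\to0,\qquad\eta/\varepsilon\to0,\qquad\eta\ge\varepsilon^N\ \text{ for some fixed }N.$$

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are uniform along the sequence. Since $\eta\ge\varepsilon^N$, pairs of points a fixed distance apart contribute $O(e^{-c/\varepsilon^2})$ under every normalization below.

Set $Z=(2\pi)^{m/2}\varepsilon^{m-1}\eta$ and $d\Pi=Z^{-1}W(x,y)\rho(x)\rho(y)\,dx\,dy$. Let $\mu_\varepsilon(x)\,dx$ be the marginal of $\Pi$. The population version of $L_n$ acts on $L^2(\mathcal M)$ by

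$$L_\varepsilon g(x)=g(x)-\frac1Z\int\frac{W(x,y)\rho(x)\rho(y)}{\sqrt{\mu_\varepsilon(x)\mu_\varepsilon(y)}}\,g(y)\,dy.$$

Its min-max eigenvalues are $0=\lambda_0\le\lambda_1\le\cdots$.

### 2.1 Three Ways to Leave a Level Set

Let $T_0$ denote $T$ for $\delta=0$. The function $T_0(x,y)-f(y)+f(x)$ is smooth, antisymmetric and $O(|x-y|^2)$. Antisymmetry removes its quadratic term, so

$$T_0(x,y)=f(y)-f(x)+\Theta_x(y-x)+O(|x-y|^4),\tag{2}$$

where the remainder has gradient $O(|x-y|^3)$. Here $\Theta_x$ is a cubic form on $T_x\mathcal M$, extended to $\mathbb R^p$ by projection. Taylor expansion along a geodesic $\gamma$ gives

$$\Theta(\gamma')=\tfrac1{12}\big((V_0\circ\gamma)''\cdot\gamma'-(V_0\circ\gamma)'\cdot\gamma''\big).$$

In a Euclidean region this is $D^3f/12$.

A typical step of the walk has length $\varepsilon$ and is almost tangent to a level set. It changes $f$ by about $\eta$ through the bandwidth, by $\delta\varepsilon$ through the gradient error, and by $\varepsilon^3$ through (2). We therefore define

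$$\tau^2=\eta^2+\delta^2\varepsilon^2+\varepsilon^6,\qquad A_\varepsilon=2\tau^{-2}L_\varepsilon,$$

and assume, after passing to a subsequence, that $(\eta,\delta\varepsilon,\varepsilon^3)/\tau\to(a_1,a_2,a_3)$.

### 2.2 The Limiting Operator

The Reeb graph $G$ is obtained by collapsing each connected component of a level set to a point. Its vertices are the components that contain critical points. Each open edge is parametrized by $t=f$, and its points are closed connected hypersurfaces $\Sigma_t$, called leaves. We identify functions on $G$ with their pullbacks to $\mathcal M$.

Let $\mu=\rho^2/|\nabla f|$. The coarea formula gives $\mu\,dx=d\nu\,dt$, where $\nu$ is $\rho^2|\nabla f|^{-2}$ times surface measure. Regard $\Theta^H$ as a symmetric three-tensor with the Hilbert–Schmidt norm, and define the vector field

$$b=a_2U^H+3a_3\operatorname{tr}\Theta^H .$$

**Definition 1** *On each edge of $G$ let $w(t)=\nu(\Sigma_t)$ and*

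$$\kappa(t)=a_1^2\,w(t)+\min_\chi\int_{\Sigma_t}|b-\nabla^H\chi|^2d\nu+6a_3^2\int_{\Sigma_t}|\Theta^H|^2d\nu.\tag{3}$$

*Let $Q(\varphi)=\sum_{\rm edges}\int\kappa\,\varphi'^2dt$. Its domain consists of the $\varphi\in L^2(G,w\,dt)$ that are locally $H^1$ on open edges, have $Q(\varphi)<\infty$, and have a common finite limit along the edges at every vertex other than a local extremum.*

Call $x\in\mathcal M^\circ$ *conducting* if $a_1>0$, or $a_3\Theta^H_x\ne0$, or the one-form dual to $b$ on the level set has nonzero exterior derivative at $x$. We use two conditions.

**(A)** For every $t$, every component of $f^{-1}(t)\cap\mathcal M^\circ$ contains a conducting point.

**(B)** $\inf_{x\in\mathcal M^\circ}|\Theta^H_x|>0$.

Condition (A) is automatic when $a_1>0$, and it implies $\kappa>0$. We will see that under (A) the form $Q$ is closed. Its operator $A$ acts on edges as $-w^{-1}(\kappa\varphi')'$. We embed $L^2(G,w\,dt)$ isometrically in $L^2(\mathcal M)$ by $\varphi\mapsto\sqrt\mu\,\varphi$, and extend $(I+A)^{-1}$ and $e^{-tA}$ by zero on the orthogonal complement.

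For an illustration, take the uniform distribution on $S^3\subset\mathbb R^4$, with $f=x^4$ the last coordinate, $V_0=(0,0,0,1)$ and $U=(-x^2,x^1,0,0)$. Then $\Theta=0$, $w$ is constant, and

$$A\varphi=-\Big(\big[a_1^2+\tfrac23a_2^2(1-t^2)\big]\varphi'\Big)'\quad\text{on }(-1,1).$$

The eigenfunctions are cosines when the bandwidth dominates and Legendre polynomials when the gradient error dominates. In both cases $V\to V_0$ uniformly.

### 2.3 Convergence and the Spectral Gap

**Theorem 2** *Under (A), $(I+A_\varepsilon)^{-1}\to(I+A)^{-1}$ strongly, and $e^{-tA_\varepsilon}\to e^{-tA}$ strongly for each $t>0$.*

**Theorem 3** *Suppose that $\delta\varepsilon=O(\eta)$, which includes the case of exact gradients.*

*(i) Suppose that $\varepsilon^3=O(\eta)$, or that (B) holds and $\eta/\varepsilon^9\to\infty$. Then $A$ has discrete spectrum and the resolvents converge in norm. In particular, $2\tau^{-2}\lambda_k(L_\varepsilon)\to\lambda_k(A)$ for every $k$, and the spectral projections for each limiting eigenvalue converge in norm.*

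*(ii) Under (B), for each fixed $k\ge1$,*

$$\lambda_k(L_\varepsilon)\asymp\min\{\eta^2+\varepsilon^6,\ \eta^{2/3}\}.$$

*(iii) Under (B), if $\eta=o(\varepsilon^9)$, then for each fixed $k\geq1$ a unit eigenfunction for $\lambda_k$ has all but $o(1)$ of its squared norm within distance $\varepsilon$ of the local extrema of $f$.*

For exact gradients satisfying (B), and $\sigma_2=\sigma_1^\gamma$, this gives the following picture.

| Range | Order of the gap | Leading nontrivial eigenfunctions |
|---|---|---|
| $1<\gamma<3$ | $\sigma_1^{\gamma}$ | on $G$, with $\kappa=w$ |
| $\gamma=3$ | $\sigma_1^3$ | on $G$, with bandwidth and trapezoid terms |
| $3<\gamma<9$ | $\sigma_1^3$ | on $G$, with trapezoid terms only |
| $\gamma>9$ | $\sigma_1^{\gamma/3}$ | concentrated at local extrema |

**Theorem 4** *Let $x_1,\dots,x_n$ be drawn independently from $\rho$, and let $\varepsilon,\eta,\delta$ be deterministic functions of $n$ with*

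$$\frac{n\min\{\eta(\varepsilon\eta/\tau)^{m-1},\ \eta^{m/2}\}}{(\log n)^{2m+1}}\to\infty.\tag{4}$$

*Let $\hat V$, which may depend on the data, satisfy $\max_i|\hat V(x_i)-V(x_i)|=o(\eta/(\varepsilon\log n))$ almost surely. Then almost surely, for large $n$, there are partitions $B_1,\dots,B_n$ of $\mathcal M$, with $B_i$ within distance $o(\varepsilon)$ of $x_i$, for which the following holds. If $\iota:\mathbb R^n\to L^2(\mathcal M)$ sends the $i$th basis vector to the normalization of $\sqrt\rho\,1_{B_i}$, then Theorems 2 and 3 hold with $L_\varepsilon$ replaced by $I-\iota(I-L_n)\iota^*$. In particular, the eigenvalue statements hold for $L_n$.*

When $a_1>0$, the first term in the numerator of (4) has order $n\varepsilon^{m-1}\eta$, the expected number of neighbors of a typical point.

### 2.4 When the Trapezoid Error Vanishes

The next proposition shows that the cubic term is rarely absent.

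**Proposition 5** *Let $m\ge3$.*

*(a) With $V_0=\nabla f$, condition (B) holds for an open dense set of smooth $f$.*

*(b) Suppose that $\mathcal M$ coincides with an open subset of $\mathbb R^m$ near a leaf $\Sigma$. If $\Theta^H=0$ on $\Sigma$, then $\Sigma$ is an ellipsoid.*

**Proof** (a) The form $\Theta$ is $\nabla^3f/12$ plus terms involving lower derivatives. Consider pairs consisting of a three-jet and a unit covector $\omega$. The equations $df\wedge\omega=0$ and $\Theta|_{\ker\omega}=0$ define a submanifold of codimension $m-1+\binom{m+1}3$. Its projection to the jet space is closed and has codimension at least $\binom{m+1}3>m$. By jet transversality, the jets of an open dense set of $f$ avoid it. Compactness then gives (B).

(b) Let $h=D^2f|_H/|\nabla f|$ be the second fundamental form of $\Sigma$. Differentiating along $\Sigma$ gives

$$D^3f(v,v,v)=|\nabla f|\,(\nabla_vh)(v,v)+3(\partial_v|\nabla f|)\,h(v,v).$$

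Thus the cubic form $\nabla h$ is divisible by $h$. The Maschke–Pick–Berwald theorem states that a connected hypersurface of dimension at least two with this property and nondegenerate $h$ lies in a quadric (Nomizu and Sasaki, 1994). By compactness $h$ is definite somewhere. A component of the set where it is definite lies in a strictly convex quadric, so $h$ remains definite on its closure. This component is therefore all of $\Sigma$, and a compact quadric is an ellipsoid. ■

## 3. Convergence of the Quadratic Forms

In this section we prove Theorem 2. For $g=\sqrt{\mu_\varepsilon}\,u$,

$$\langle g,A_\varepsilon g\rangle=\mathcal E_\varepsilon(u):=\tau^{-2}\int(u(y)-u(x))^2d\Pi .$$

The upper bound on this energy uses a corrector, as in homogenization (Bensoussan et al., 1978). The lower bound uses divergence-free flows, as in Thomson's principle for electrical networks. A parity argument shows that the divergence of our flows is $O(\tau)$, however small $\eta$ is.

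### 3.1 Expansion of the Kernel

Write $v=(y-x)/\varepsilon$ and $\xi=T(x,y)/\eta$. Let $q(x,y,v,\xi)$ be a polynomial in $(v,\xi)$ with coefficients smooth in $(x,y)$, and put

$$I_q(x)=Z^{-1}\rho(x)\int q\,W\rho(y)\,dy.$$

Under the symbol $\mathbb E$, the variables $z\in H_x$ and $\xi\in\mathbb R$ are independent standard Gaussians.

**Lemma 6** *Uniformly on compact subsets of $\mathcal M^\circ$, $I_q(x)\to\mu(x)\,\mathbb E\,q(x,x,z,\xi)$. If $q$ is odd in $(v,\xi)$, then*

$$I_q=\varepsilon F_0+\eta F_1+\delta\varepsilon F_2+\varepsilon^3F_3+o(\tau)$$

*uniformly on such sets. The $F_i$ are smooth, and vanish at $x$ if the coefficients of $q$ vanish near $(x,x)$.*

**Proof** For small $\delta$, the map $y\mapsto(P_x(y-x),T(x,y))$ is a chart of uniform size around $x$. Its inverse $Y$ is smooth in $x$ and $\delta$. Insert a smooth cutoff in this chart, at an exponentially small cost. Put $\lambda=\eta/\varepsilon$ and substitute $y=Y(\varepsilon z,\varepsilon\lambda\xi)$. Then

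$$v=\int_0^1DY(t\varepsilon z,t\varepsilon\lambda\xi)(z,\lambda\xi)\,dt$$

is smooth in $(\varepsilon,\lambda,\delta)$ near zero, negative values included, and $|v|\ge|P_xv|=|z|$. The integral becomes

$$(2\pi)^{-m/2}\rho(x)\int q\,e^{-(|v|^2+\xi^2)/2}\rho(y)\,\mathcal J(\varepsilon z,\varepsilon\lambda\xi)\,dz\,d\xi,$$

where $\mathcal J$ is the cutoff times the Jacobian of $Y$. Each parameter derivative of the integrand is bounded by a polynomial times $e^{-(|z|^2+\xi^2)/2}$. The integral is therefore smooth in $(x,\varepsilon,\lambda,\delta)$. At $\varepsilon=\lambda=\delta=0$ we have $v=z$ and $\mathcal J=1/|\nabla f(x)|$, which proves the first claim.

The substitution $(\varepsilon,z,\xi)\mapsto(-\varepsilon,-z,-\xi)$ fixes $y$ and reverses $v$. For odd $q$, the integral thus equals $\varepsilon\Phi(\varepsilon,\lambda,\delta)$ with $\Phi$ smooth and even in $\varepsilon$. Taylor's theorem gives $\Phi=F_0+\lambda F_1+\delta F_2+\varepsilon^2F_3+o(\lambda+\delta+\varepsilon^2)$. If the coefficients vanish near $(x,x)$, the integral is exponentially small and these Taylor coefficients vanish. ■

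**Lemma 7** *We have $Z\mu_\varepsilon\gtrsim\eta^m$ on $\mathcal M$. Moreover, $\mu_\varepsilon\to\mu$ locally uniformly on $\mathcal M^\circ$ and in $L^1(\mathcal M)$.*

**Proof** The first claim holds because $W\gtrsim1$ for $|x-y|\le\eta$. Local uniform convergence is Lemma 6 with $q=1$. It remains to bound the mass near a critical point.

In a chart centered there, write $T(x,x+h)=\omega(x,h)\cdot h$ with $\omega$ smooth and $\partial_x\omega(0,0)=D^2f(0)+O(\delta)$. For each small $h$, the function $x\mapsto T(x,x+h)$ therefore has derivative at least $c|h|$ in a fixed direction, throughout a small ball. Hence

$$\int_{|x|<r}\mu_\varepsilon\,dx\lesssim Z^{-1}\int e^{-c|h|^2/\varepsilon^2}\,\frac{r^{m-1}\eta}{|h|}\,dh+o(1)\lesssim r^{m-1}+o(1).$$

Letting $r\to0$ finishes the proof. ■

Let $\mathsf h_x(v)=\Theta_x(P_xv)-3\operatorname{tr}\Theta^H_x\cdot v$. On $H_x$ this is a third order Hermite polynomial. It is orthogonal to linear functions and satisfies $\mathbb E\,\mathsf h_x(z)^2=6|\Theta^H_x|^2$. By (2), for smooth $\psi$,

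$$\frac{\psi(f(y))-\psi(f(x))}\tau=\psi'(f(x))\,S_x(v,\xi)+o(1)(1+|v|^2+\xi^2)^C,\tag{5}$$

where $S_x(v,\xi)=a_1\xi-a_2U(x)\cdot v-a_3\Theta_x(v)$. Lemma 6 shows that such remainders are negligible under $\Pi$ for $x$ in a compact subset of $\mathcal M^\circ$. For $z\in H_x$ we have $S_x=a_1\xi-b\cdot z-a_3\mathsf h_x(z)$.

Let $\chi$ be the minimizer in (3) with mean zero on each leaf. It solves a smooth family of elliptic equations on closed connected leaves, so it is smooth over each open edge. Define

$$S_x^*(v,\xi)=a_1\xi+(\nabla^H\chi-b)\cdot v-a_3\mathsf h_x(v).$$

The Euler–Lagrange equation gives

$$\operatorname{div}\big(\mu(\nabla^H\chi-b)\big)=0,\qquad\int_{\Sigma_t}\mathbb E[S^{*2}]\,d\nu=\int_{\Sigma_t}\mathbb E[SS^*]\,d\nu=\kappa(t).\tag{6}$$

### 3.2 Upper and Lower Bounds

**Proposition 8** *For $\varphi$ in the domain of $Q$ there are $u_\varepsilon$ with $\sqrt{\mu_\varepsilon}u_\varepsilon\to\sqrt\mu\,\varphi$ in $L^2$ and $\mathcal E_\varepsilon(u_\varepsilon)\to Q(\varphi)$.*

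**Proof** First let $\varphi$ be smooth on edges and constant near every vertex. Set

$$u_\varepsilon=\varphi+(\tau/\varepsilon)\,\varphi'\chi.\tag{7}$$

Since $\tau/\varepsilon\to0$, Lemma 7 gives convergence in $L^2$. The function $u_\varepsilon$ is constant on a fixed neighborhood of each critical point. Elsewhere we apply (5), Taylor's theorem for $\varphi'\chi$, and Lemma 6. As $\varphi'$ is constant along leaves, these give

$$\mathcal E_\varepsilon(u_\varepsilon)\to\int\varphi'^2\,\mathbb E[S^{*2}]\,\mu\,dx=Q(\varphi).$$

By a diagonal argument it remains to show that such functions are dense in the form norm. Truncation reduces to bounded $\varphi$. At an extremum, freeze $\varphi$ on the last interval of length $r$. At any other end of an edge, let $\Delta_r\to0$ be the increment of $\varphi$ from the vertex to distance $r$. Replace $\varphi$ by its vertex value on that interval. On the rest of the edge, subtract $\Delta_r$ times a fixed smooth cutoff that is one near this end and zero near the other. These changes vanish in the form norm as $r\to0$. Finally, mollify inside the edges. ■

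**Proposition 9** *Assume (A). If $\sqrt{\mu_\varepsilon}u_\varepsilon\to\sqrt\mu\,u$ weakly in $L^2$ and $E=\liminf\mathcal E_\varepsilon(u_\varepsilon)<\infty$, then $u$ is a function on $G$ in the domain of $Q$, and $Q(u)\le E$.*

**Proof** Pass to a subsequence attaining $E$. By Lemma 7, $u_\varepsilon\to u$ weakly in $L^2_{\rm loc}(\mathcal M^\circ)$, and $\int|u_\varepsilon|\,dx$ grows at most polynomially in $1/\varepsilon$.

*Test flows.* Let

$$j_x(v,\xi)=\alpha(x)\xi+\beta(x)\cdot v+\zeta(x)\mathsf h_x(v),$$

where $\alpha,\beta,\zeta$ are smooth with compact support in $\mathcal M^\circ$, and $\beta(x)\in H_x$. Put $\|j\|^2=\int\mathbb E[j^2]\mu\,dx$. The function $J=\frac12(j_x+j_y)(v,\xi)$ is antisymmetric in $(x,y)$. With $F^\varepsilon=-2I_J$, every $g\in L^2$ therefore satisfies

$$\int gF^\varepsilon dx=\int(g(y)-g(x))\,J\,d\Pi.\tag{8}$$

Outside a neighborhood of the support of $j$, $F^\varepsilon$ is exponentially small. The Cauchy–Schwarz inequality gives

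$$\Big|\int u_\varepsilon F^\varepsilon dx\Big|\le\tau\,(\sqrt E\,\|j\|+o(1)).\tag{9}$$

By Lemma 6, $F^\varepsilon/\varepsilon$ converges uniformly. For smooth $g$, (8) divided by $\varepsilon$ tends to $\int\mu\,\beta\cdot\nabla g$, so this uniform limit is $-\operatorname{div}(\mu\beta)$. Dividing (9) by $\varepsilon$ yields $\int u\operatorname{div}(\mu\beta)=0$ for every $\beta$. Consequently $u$ is a function $\varphi(f)$ in each coordinate box having $f$ as its last coordinate, and hence over each open edge.

Now suppose that $\operatorname{div}(\mu\beta)=0$. The term of order $\varepsilon$ in Lemma 6 vanishes, so $F^\varepsilon/\tau$ converges uniformly to a function $F$ supported in the support of $j$. Suppose this support lies in one box or over one open edge, and put $M_j(t)=\int_{f=t}\mathbb E[Sj]\,d\nu$. Equations (5) and (8) give

$$\int\psi(f)F\,dx=\int\psi'M_j\,dt$$

for every smooth $\psi$. Thus $f$ pushes $F\,dx$ forward to $-M_j'\,dt$. Dividing (9) by $\tau$ now gives

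$$\Big|\int\varphi\,M_j'\,dt\Big|\le\sqrt E\,\|j\|.\tag{10}$$

For a sum of such flows over different edges, the same inequality holds with the integral summed over edges.

*Edges.* Take $j=\vartheta S^*$, where $\vartheta$ is smooth with compact support in the open edges of $G$. By (6) this flow is admissible, $M_j=\vartheta\kappa$, and $\|j\|^2=\sum\int\vartheta^2\kappa$. By duality, (10) shows that $\varphi$ is locally $H^1$ and $\sum\int\kappa\varphi'^2\le E$.

*Vertices.* Let $\Sigma$ be a vertex other than an extremum, at level $t_0$, and let $x\in\Sigma$ be conducting. In a small box around $x$ there is an admissible flow $j$ with $M_j(t_0)\neq0$. To construct it, take a nonnegative bump function $\zeta$ at $x$.

- If $a_1>0$, use $j=\zeta\xi$.
- If $a_3\Theta_x^H\ne0$, use $j=\zeta\mathsf h$.
- Otherwise choose coordinates $(y,t)$ in which the one-form dual to $b$ satisfies $\partial_1b_2-\partial_2b_1\ne0$, and write $\mu\,dx=\varrho\,dy\,dt$. Use $j=\beta\cdot v$ with $\beta=\varrho^{-1}(\partial_2\zeta\,\partial_1-\partial_1\zeta\,\partial_2)$. Then $\operatorname{div}(\mu\beta)=0$ and $M_j=-\int\zeta(\partial_1b_2-\partial_2b_1)\,dy$.

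Applying (10) to all flows $\vartheta(f)j$ shows that, in this box, $\varphi$ is $H^1$ near $t_0$. Its limits along the edges just above and just below $x$ therefore exist and agree.

These two edges do not change along a component of $\Sigma\cap\mathcal M^\circ$, and by (A) each component contains a conducting point. The preimage of a small connected neighborhood of the vertex remains connected when its critical points are removed, because $m\geq2$. Hence these pairs of edges link all edges at the vertex, and all the limits agree. ■

**Proof of Theorem 2** Extend $Q$ by $+\infty$ to the rest of $L^2(\mathcal M)$. Propositions 8 and 9 are the two conditions defining Mosco convergence of the forms of $A_\varepsilon$ to $Q$. In particular $Q$ is lower semicontinuous, hence closed. Mosco convergence of closed nonnegative forms, not necessarily densely defined, is equivalent to strong convergence of their resolvents (Mosco, 1994, Theorem 2.4.1). The semigroup is obtained from the resolvent by the function $s\mapsto e^{-t(1/s-1)}$, which is continuous on $[0,1]$ with value zero at zero. It therefore also converges strongly. ■

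## 4. Convergence of the Spectrum

Theorem 2 leaves room for additional eigenfunctions that oscillate rapidly or concentrate at critical points. We now determine when they occur. Throughout this section $\delta\varepsilon=O(\eta)$, and either $\varepsilon^3=O(\eta)$ or (B) holds. Then (A) holds and $\tau\asymp\eta+\varepsilon^3$. Since $|T-T_0|\lesssim\eta|x-y|/\varepsilon$,

$$e^{-C\Delta}\le W\le e^{-c\Delta},\qquad\Delta=|x-y|^2/\varepsilon^2+T_0^2/\eta^2.$$

### 4.1 Degrees and Overlap of Neighborhoods

For $x,y$ near a critical point $x_0$, the Morse lemma with parameters and (2) provide coordinates $y\mapsto\tilde y$, depending smoothly on $x$, in which

$$T_0(x,y)=\mathsf q(\tilde y)-\mathsf q(\tilde x),\qquad|\tilde x|\lesssim r_x.\tag{11}$$

Here $\mathsf q$ is the standard quadratic form with the signature of $D^2f(x_0)$.

**Lemma 10** *(a) Near a critical point, $Z\mu_\varepsilon(x)\lesssim\eta(r_x+\varepsilon)^{m-2}\log(1/\varepsilon)$.*

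*(b) If $r_x\ge\varepsilon$, then $\mu_\varepsilon(x)\lesssim r_x^{-3/2}$.*

*(c) Near a local extremum, $Z\mu_\varepsilon(x)\lesssim\eta(r_x+\sqrt\eta)^{m-2}$.*

**Proof** Put $R=r_x+\varepsilon$. The spatial Gaussian is at most $Ce^{-c|\tilde y|^2/R^2}$. The pushforward of this density under $\mathsf q$ is at most $CR^{m-2}(1+\log_+(R^2/|t|))$. Integrating against a Gaussian of width $\eta$ proves (a).

For (b), Lemma 7 reduces us to a neighborhood of a critical point. On $|y-x|\le cr_x$, the derivative of $T_0(x,\cdot)$ in the direction of $\nabla f(x)$ is $\gtrsim r_x$. This region contributes $O(1/r_x)$ to $\mu_\varepsilon$. On its complement, the proof of (a) gains a factor $e^{-cr_x^2/\varepsilon^2}$. The contribution is at most

$$C\varepsilon^{-1}\log(1/\varepsilon)\,(r_x/\varepsilon)^{m-2}e^{-cr_x^2/\varepsilon^2}\lesssim r_x^{-3/2}.$$

For (c), polar coordinates in (11) give the bound $C\int_0^\infty t^{(m-2)/2}e^{-c(t-|\tilde x|^2)^2/\eta^2}dt$, which has the stated size. ■

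Fix a small $\theta>0$. For $0<r\le\operatorname{diam}\mathcal M$, define

$$s=\theta\min(\varepsilon,r),\qquad\eta_r=\min(\eta,sr),\qquad k_r=\frac{s^{m-1}\eta_r}r,\qquad\ell_r=\frac{\max(\eta_r,s^3)}r.$$

Let $\mathcal A_r\subset\mathcal A_r'\subset\mathcal A_r''$ be the sets on which $r_x/r$ lies in $[1,4]$, $[\frac12,8]$ and $[\frac14,16]$. Write $\mathcal E_\varepsilon(u;B)$ for the energy with $x$ restricted to $B$.

The next lemma is a pointwise Sobolev inequality of the kind introduced by Hajłasz (1996). Its main point is that two steps of the walk spread over a range $s^3$ of values of $f$, even when $\eta$ is much smaller.

**Lemma 11** *We have $Z\mu_\varepsilon\gtrsim k_r$ on $\mathcal A''_r$. For every $u\in L^2$ there is $g\geq0$ such that*

$$|u(x)-u(x')|\le g(x)+g(x')\quad\text{for }x,x'\in\mathcal A_r',\ |x-x'|\le c\ell_r,$$

*and*

$$\frac{k_r}Z\int_{\mathcal A_r'}g^2dx\lesssim\tau^2\mathcal E_\varepsilon(u;\mathcal A_r'').$$

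**Proof** Let $K_x=\{y:|y-x|\le s,\ |T_0(x,y)|\le\eta_r\}$. The relation $y\in K_x$ is symmetric and implies $W\gtrsim1$. For $x\in\mathcal A_r''$ and $|y-x|\le s$ we have $\nabla_yT_0=\nabla f(x)+O(\theta r)$ and $|\nabla f(x)|\asymp r$. Hence $|K_x|\asymp k_r$, which proves the first claim. The function

$$g_0(x)^2=k_r^{-1}\int_{K_x}(u(y)-u(x))^2dy$$

satisfies the required integral bound on $\mathcal A_r''$. By Fubini's theorem, the bound on $\mathcal A_r'$ follows for $g(x)^2=C\big(g_0(x)^2+k_r^{-1}\int_{K_x}g_0^2\big)$.

Fix $x\in\mathcal A_r'$. It suffices to find a set $O$ on which the average $u_O$ of $u$ satisfies $|u(x')-u_O|\le g(x')$ for all $x'$ as in the statement, including $x'=x$.

Suppose first that $\eta\ge s^3$ or $\varepsilon^3=O(\eta)$. Then $\ell_r\asymp\eta_r/r$. Define $O$ as $K_x$ with both thresholds halved. It has volume $\gtrsim k_r$, and it lies in $K_{x'}$ because $|\nabla_xT_0|\lesssim r$. Jensen's inequality gives the claim.

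In the remaining case, $\eta=\eta_r<s^3$ and (B) holds. Use the coordinates

$$z=P_x(y-x)/s,\qquad t=(f(y)-f(x))/s^3$$

on a fixed bounded box. The volume element is comparable to $s^{m+2}r^{-1}dz\,dt$. Also $(y-x)/s=z+O(\theta)$ in $C^1$, because the level sets tilt by $O(s/r)$. By (2), any two points of the box satisfy

$$s^{-3}T_0(y,y')=t'-t+\Theta_x^H(z'-z)+O(\theta)\quad\text{in }C^1.\tag{12}$$

By (B) there is $e\in H_x$ with $|e|=\frac12$ and $|\nabla\Theta_x^H(e)|\gtrsim1$. Let $y_0$ have coordinates $(e,-\Theta_x^H(e))$, and consider

$$\Psi(y)=s^{-3}\big(T_0(x',y),\,T_0(y,y')\big).$$

At $x'=x$ and $y=y'=y_0$, the main terms given by (12) vanish. Their differentials in $y$ are $dt+\nabla\Theta_x^H(e)\cdot dz$ and $-dt$, which are uniformly independent.

Let $O$ be a small fixed coordinate ball around $y_0$, and complete $\Psi$ by $m-2$ linear coordinates vanishing at $y_0$. If $\theta$, $c$ and $O$ are small enough, then for all $|x'-x|\le c\ell_r$ and $y'\in O$ the resulting map is uniformly bi-Lipschitz near $y_0$, and its image contains a fixed ball around zero. This follows from the inverse function theorem. The constraints $|y-x'|\le s$ and $|y-y'|\le s$ hold in this neighborhood. Therefore

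$$|K_{x'}\cap K_{y'}|\gtrsim(\eta/s^3)^2\,s^{m+2}/r\asymp k_r^2/|O|.$$

Averaging over intermediate points gives

$$|u(x')-u_O|^2\lesssim k_r^{-2}\int_{K_{x'}}\int_{K_y}\big(|u(x')-u(y)|^2+|u(y)-u(y')|^2\big)dy'\,dy\lesssim g_0(x')^2+k_r^{-1}\int_{K_{x'}}g_0^2 .$$

This proves the lemma. ■

Let $\tilde u$ be the average of $u$ against a smooth normalized kernel of radius $\ell\le c\ell_r$. On $\mathcal A_r$, both $|u-\tilde u|$ and $\ell|\nabla\tilde u|$ are bounded by a constant times the sum of $g$ and a local average of $g$. Thus

$$\frac{k_r}Z\int_{\mathcal A_r}\big(|u-\tilde u|^2+\ell^2|\nabla\tilde u|^2\big)dx\lesssim\tau^2\mathcal E_\varepsilon(u;\mathcal A_r'').\tag{13}$$

### 4.2 Compactness

**Proposition 12** *Suppose that $\int u_\varepsilon^2\mu_\varepsilon+\mathcal E_\varepsilon(u_\varepsilon)$ is bounded. Then the functions $\sqrt{\mu_\varepsilon}u_\varepsilon$, set to zero within distance $\varepsilon$ of the local extrema, are precompact in $L^2$. If also*

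$$\tau^2\eta^{-2/3}\mathcal E_\varepsilon(u_\varepsilon)\to0,\tag{14}$$

*then the discarded parts tend to zero in $L^2$.*

**Proof** Write $u=u_\varepsilon$ and $\Omega=\{r_x\ge\varepsilon\}$. For $r\ge\varepsilon$ we have $k_r/Z\gtrsim1$ and $\ell_r\gtrsim\tau$. Summing (13) over dyadic $r$, with $\ell=c\tau$, gives

$$\|u-\tilde u\|_{L^2(\Omega)}\lesssim\tau,\qquad\|\tilde u\|_{H^1(\Omega)}\lesssim1.$$

Extend $\tilde u$ into each hole $\{r_x<\varepsilon\}$ with bounded $H^1$ norm. The extension constant is uniform by scaling, after subtracting the mean on the surrounding connected annulus. Rellich's theorem and Lemma 7 give precompactness away from the critical points.

The Hölder and Sobolev inequalities give $\int\tilde u^2r_x^{-7/4}dx\lesssim1$. By Lemma 10(b), for $R\ge\varepsilon$,

$$\int_{\varepsilon\le r_x\le R}u^2\mu_\varepsilon\lesssim R^{1/4}+\tau^2\varepsilon^{-3/2}\lesssim R^{1/4}.\tag{15}$$

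It remains to estimate the mass in the hole $B$ around each critical point. Suppose that the walk with weights $W(x,y)\rho(y)$ jumps from every point of a set $B$ into a set $B'$ with probability at least $1/\Lambda$. Symmetry of $\Pi$ then gives

$$\int_Bu^2\mu_\varepsilon\le\Lambda\int_{B\times B'}u(x)^2d\Pi\le2\Lambda\Big(\tau^2\mathcal E_\varepsilon(u)+\int_{B'}u^2\mu_\varepsilon\Big).\tag{16}$$

*Case 1: $\eta\ge\varepsilon^2$.* Let $B'$ be the surrounding annulus $\{\varepsilon\le r_y\le2\varepsilon\}$. We have $W\gtrsim1$ on $B\times B'$ and $Z\mu_\varepsilon\lesssim\varepsilon^m$. Thus $\Lambda$ is bounded, and the mass of $B$ tends to zero by (15) and (16).

*Case 2: $\eta<\varepsilon^2$, at a saddle.* Take a large fixed $K$. For $x\in B$, the quadric $\mathsf q(\tilde y)=\mathsf q(\tilde x)$ crosses the annulus $K\varepsilon\le|\tilde y|\le2K\varepsilon$. The part of this annulus where $|T_0|\le\eta$ has volume $\gtrsim\eta\varepsilon^{m-2}$. By Lemma 10(a), (16) holds with $B'=\{\varepsilon\le r_y\le C\varepsilon\}$ and $\Lambda\lesssim\log(1/\varepsilon)$. By (15) the mass again tends to zero.

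*Case 3: $\eta<\varepsilon^2$, at an extremum.* Only this case uses (14). Let $r_j=2^{-j}\varepsilon$ for $0\le j\le J$, where $\sqrt\eta\le r_J<2\sqrt\eta$. Let $\mathcal A_j$ be the component of $\mathcal A_{r_j}$ around the extremum, and let $\bar u_j$ be the volume average of $u$ on it. At these scales,

$$k_{r_j}\asymp\eta r_j^{m-2},\qquad\ell_{r_j}/r_j\asymp\max(\eta/r_j^2,\ r_j)\ge\eta^{1/3}.$$

Define nonnegative numbers $e_j,p_j$ by

$$e_j^2=\frac{\eta r_j^{m-2}}Z\int_{\mathcal A_j}|u-\bar u_j|^2dx,\qquad p_j^2=\frac{\eta r_j^{2m-2}}Z\,\bar u_j^2 .$$

Apply (13) with $\ell=c\ell_{r_j}$, followed by the Poincaré inequality on $\mathcal A_j$. The enlarged annuli have bounded overlap, so

$$\sum_je_j^2\lesssim\tau^2\eta^{-2/3}\mathcal E_\varepsilon(u)\to0.$$

Consecutive annuli share a fixed fraction of their volume. Hence $p_{j+1}\le2^{1-m}p_j+C(e_j+e_{j+1})$. Also $p_0\to0$, by (15) and the lower bound in Lemma 11. It follows that $\sum p_j^2\to0$. Lemma 10(c) now gives

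$$\sum_j\int_{\mathcal A_j}u^2\mu_\varepsilon\lesssim\sum_j(e_j^2+p_j^2)\to0.$$

On the remaining ball $\{r_x<r_J\}$ we have $Z\mu_\varepsilon\lesssim\eta^{m/2}$, and $W\gtrsim1$ between this ball and $\mathcal A_J$. A last application of (16), with bounded $\Lambda$, finishes the proof. ■

### 4.3 Proof of Theorem 3

(i) In both cases $\tau^2\eta^{-2/3}\to0$, so (14) holds for all sequences of bounded energy. Put $R_\varepsilon=(I+A_\varepsilon)^{-1}$ and $R=(I+A)^{-1}$. If $g_\varepsilon\to g$ weakly, then $R_\varepsilon g_\varepsilon\to Rg$ weakly, by Theorem 2 and self-adjointness. This sequence has bounded norm and energy, so Proposition 12 makes the convergence strong.

Given a weakly null sequence $g_i$, choose $\varepsilon_i\to0$ with $\|(R_{\varepsilon_i}-R)g_i\|\to0$. Then $Rg_i\to0$, so $R$ is compact. Hence $(R_\varepsilon-R)g_\varepsilon\to0$ for every weakly convergent sequence $g_\varepsilon$, and likewise along subsequences. This is norm convergence. Convergence of eigenvalues and spectral projections follows.

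(ii) Applying the linear map (7) to a space of dimension $k+1$ gives $\lambda_k\lesssim\tau^2$. The bound $\lambda_k\lesssim\eta^{2/3}$ is needed only when $\eta\le\varepsilon^3$. Put $r=\eta^{1/3}$ and let $x_0$ be a minimum of $f$. Define $u=\psi((f-f(x_0))/r^2)$ near $x_0$ and $u=0$ elsewhere, where $\psi$ ranges over the unit sphere of a fixed $(k+1)$-dimensional subspace of $C_c^\infty(1,2)$. Lemma 11 gives

$$Z\int u^2\mu_\varepsilon\gtrsim\eta r^{2m-2}.$$

For $x$ in the support of $u$ and $y$ near $x_0$, (11) gives $|x-y|^2\lesssim r^2+|T_0|$. By (2), $|f(y)-f(x)|\lesssim\eta+|T_0|$, so $|u(y)-u(x)|\lesssim(\eta+|T_0|)/r^2$. The integration in Lemma 10(c) yields

$$Z\int(u(y)-u(x))^2d\Pi\lesssim\eta r^{2m-2}\,\eta^2r^{-4}.$$

The quotient is $O(\eta^{2/3})$, as required.

For the lower bound, suppose that $\lambda_1=o(\min\{\tau^2,\eta^{2/3}\})$ along a subsequence. Take unit eigenfunctions orthogonal to $\sqrt{\mu_\varepsilon}$. Their energies tend to zero and satisfy (14). By Propositions 9 and 12 they have a limit $\sqrt\mu\,\varphi$ of norm one, orthogonal to $\sqrt\mu$, with $Q(\varphi)=0$. Since $\kappa>0$ and $G$ is connected, $\varphi$ is constant. This is a contradiction.

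(iii) By (ii), the energies of the eigenfunctions tend to zero. By Proposition 9, every weak limit is a multiple of $\sqrt\mu$, and orthogonality forces it to be zero. The first assertion of Proposition 12 gives strong convergence to zero outside the $\varepsilon$-neighborhood of the local extrema. ■

## 5. Finite Samples and Estimated Gradients

We compare the sample with the population through a partition, following Burago et al. (2014) and García Trillos et al. (2020). Here the cells are flattened along the level sets.

**Proof of Theorem 4** Put $\varepsilon'=\varepsilon\eta/\tau$, so that $\eta\le\varepsilon'\le\varepsilon$ for large $n$, and let $\theta_n=(\log n)^{-2}$. Choose a maximal $\theta_n$-separated set for the metric

$$|x-y|/\varepsilon'+|f(x)-f(y)|/\eta,$$

and form its Voronoi cells. Each cell has diameter at most $2\theta_n$ and contains a ball of radius $\theta_n/2$.

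For small $0<\beta\le\alpha$, the set $\{y:|y-x|\le\alpha,\ |f(y)-f(x)|\le\beta\}$ has volume $\gtrsim\min(\alpha^{m-1}\beta,\beta^{m/2})$. Indeed, if $r_x\le\sqrt\beta$, it contains a ball of radius $c\min(\alpha,\sqrt\beta)$. Otherwise it contains a slab of volume $\gtrsim s^{m-1}\min(s,\beta/r_x)$, where $s=c\min(\alpha,r_x)$.

By (4), the smallest expected number of sample points in a cell, divided by $\log n$, tends to infinity. In particular there are at most $n$ cells. Chernoff's inequality and the Borel–Cantelli lemma show that almost surely all cell counts are $1+o(1)$ times their expectations. Divide each cell into pieces of equal probability, one for each sample point in it. This gives sets $B_i$ with $n\rho(B_i)\to1$ uniformly.

Define

$$\hat W(x,y)=\frac{W_{ij}}{n^2\rho(B_i)\rho(B_j)}\quad\text{for }x\in B_i,\ y\in B_j.$$

Direct substitution shows that the population operator built from $\hat W$ is $I-\iota(I-L_n)\iota^*$.

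Write $W(x,y)=e^{-d^2/2}$ and $W_{ij}=e^{-\hat d^2/2}$ with $d,\hat d\ge0$. Suppose that $\min(d,\hat d)^2\le(2m+20)\log n$. Then $|x-y|\lesssim\varepsilon\sqrt{\log n}$. At such distances the gradient of $T(x,y)-f(y)+f(x)$ is

$$O(\delta+\varepsilon^2\log n)=O(\tau\varepsilon^{-1}\log n).$$

Moving $(x,y)$ to $(x_i,x_j)$ therefore changes $T/\eta$ by $O(\theta_n\log n)$ and $|x-y|/\varepsilon$ by $O(\theta_n)$. Replacing $V$ by $\hat V$ changes $T/\eta$ by $o((\log n)^{-1/2})$. Hence $d^2-\hat d^2\to0$ uniformly on these pairs. On all other pairs both kernels are $O(n^{-m-10})$. We conclude that

$$|\hat W-W|\le o(1)\,W+Cn^{-m-10}.$$

By (4), $\tau\geq\eta\ge1/n$ for large $n$, so Lemma 7 gives $Z\mu_\varepsilon\gtrsim n^{-m}$. The marginal and the energy associated with $\hat W$ therefore satisfy, uniformly in $x$ and $u$,

$$\hat\mu=(1+o(1))\mu_\varepsilon,\qquad|\hat{\mathcal E}(u)-\mathcal E_\varepsilon(u)|\le o(1)\,\mathcal E_\varepsilon(u)+Cn^{-8}\int u^2\mu_\varepsilon.$$

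Propositions 8, 9 and 12 thus hold for $\hat W$. The min-max principle gives $\lambda_k(L_n)=(1+o(1))\lambda_k(L_\varepsilon)+O(n^{-8})$, and $n^{-8}=o(\eta^2)$. The proofs of Theorems 2 and 3 now apply. ■

## 6. Discussion

When supervision dominates, GDM reduces the manifold to the Reeb graph of the regression function, the object that Mapper approximates by clustering (Singh et al., 2007). Formula (3) shows which errors matter. The part of the estimation error that is a gradient along each leaf is absorbed by the corrector. The remaining part affects the limit once $\delta$ reaches the order $\sqrt{\sigma_2/\sigma_1}+\sigma_1$. Even with exact gradients, the generic limit in dimension at least three does not depend on $\sigma_2$ in the range $\sigma_1^9\ll\sigma_2\ll\sigma_1^3$, and its conductivity there comes entirely from the trapezoid rule.

The results have three limitations. When $\delta\varepsilon\gg\eta$, we prove convergence of resolvents and semigroups but not of ordered eigenvalues. The estimation error must consist of a fixed smooth profile and a uniformly small remainder, which does not follow from the $L^2$ bounds quoted by Wu et al. (2010). Finally, we give no rates of convergence and do not treat manifolds with boundary.
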